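# Stochastic Annealing on Continuous Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that accepting every move which appears downhill, on the average of $n$ noisy samples, becomes simulated annealing as $n\to\infty$. The setting is a Lipschitz energy on a compact convex domain, with moves filling a ball of fixed radius, and independent, identically distributed errors of mean zero and variance $\sigma^2$. On all such landscapes the steady state is Boltzmann to logarithmic accuracy, with $T=\sigma/\sqrt{n\ln n}$, if and only if the left tail of the errors falls faster than every $\exp(-A\sqrt{t\ln t})$. Under this condition we find the critical cooling rate, and the best error exponent for schedules with boundedly many stages. These results follow from a classification of monotone acceptance rules in which detailed balance plays no part.

&nbsp;

We consider the simplest way to minimise an energy which can only be sampled: propose a local move, average $n$ noisy measurements of the energy change, and make the move if the average is negative. Fink [1] and Ball, Fink and Bowler [2] observed that the errors make this *crude rule* resemble thermal dynamics, and proposed to anneal by increasing $n$. The rule violates detailed balance, and Bouttier and Gavra [3] record that the proposal has lacked a proof. In this letter we give one for Lipschitz energies on compact convex domains, with a fixed step radius and a sharp condition on the tail of the errors. We also determine which other monotone acceptance rules settle on the global minima of all such landscapes. Every one of them turns out to be asymptotically thermal.

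Rigorous work on noisy annealing has followed two routes. One imposes an artificial temperature and makes the errors negligible [3–5], with sample sizes growing as a power of time in [3,5]. The other restores exact equilibrium, using the error distribution [2,6,7] or a sure bound on the estimates [8]. The crude rule itself has been assigned a temperature from the slope of its acceptance function at zero [2,9]. Convergence is known for related searches which draw candidates from the whole space, so that no barrier need be climbed [10]. For rules without detailed balance, such as threshold accepting [11], the finite-state theory gives the existence of suitable schedules [12], or convergence to the minima of a virtual energy which can differ from the true one [13,14].

A *landscape* will consist of a compact convex set $\Omega\subset\mathbb R^d$ with non-empty interior, an energy $E$ with Lipschitz constant at most $L\ge1$ and $\min E=0$, and an attempt density $q(x,y)$. Points with $|x-y|\le r$ are *neighbours*, where $r>0$ is fixed. We require $0<q_0\le q\le q_1$ for neighbours, $q=0$ otherwise, and $\int q(x,y)\,dy\le1$. An example is a uniform proposal in a ball, discarded if it leaves $\Omega$. No further smoothness or non-degeneracy of $E$ is assumed.

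An *acceptance rule* is a sequence of non-increasing functions $K_n:\mathbb R\to[0,1]$. We require that $K_n(0)\ge\kappa>0$, that each $K_n$ is positive somewhere on $(0,\infty)$, and that $K_n(u)\to0$ for every $u>0$. The state $X_t$ jumps in continuous time with rate density $W(x,y)=q(x,y)K_n(E(y)-E(x))$. Short moves have rates bounded below, so Doeblin's theorem gives a unique steady state. For each $n$ its density $P=P_n$ is bounded above and away from zero, and obeys
$$
a(y)P(y)=\int P(x)W(x,y)\,dx,\qquad a(y)=\int W(y,x)\,dx\le1. \tag{1}
$$
We write $P(S)$ for the probability of a set $S$. The crude rule is
$$
K_n(u)=\Pr(\xi_1+\dots+\xi_n<-nu), \tag{2}
$$
where the errors $\xi_i$ are drawn afresh for each attempt. They are independent copies of a variable $\xi$ with mean zero and variance $0<\sigma^2<\infty$.

On a discrete space this rule can fail. Take Gaussian errors and five states in a row, with energies $0,1,2,3,1$. A rise $u$ has probability $\exp[-nu^2(1+o(1))/2\sigma^2]$. Reaching the summit therefore costs $1+1+1$ from the left and $4$ from the right, and the steady state concentrates on the wrong minimum.

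In a continuum the system can choose the size of its steps. A step gaining about $u$ is proposed with probability of order $u$ and accepted with probability $K_n(u)$. Using steps no larger than $\delta$, the least cost per unit height should then be
$$
b_n(\delta)=\inf_{0<u\le\delta}\ \frac1u\ln\frac1{uK_n(u)}. \tag{3}
$$
This is finite and non-increasing in $\delta$. It diverges with $n$, as one sees by treating $u\le\eta$ and $u>\eta$ separately for small $\eta$. If the cheapest steps are microscopic, they are available on every slope, however steep or gentle. The cost of a climb then depends only on its height, as it does in thermal equilibrium.

**Theorem 1.** *For an acceptance rule put $\beta_n=b_n(1)$. The following are equivalent.*

*(i) On every landscape, $P_n(E>\eta)\to0$ for every $\eta>0$.*

*(ii) For every $\delta>0$,*
$$
b_n(\delta)/\beta_n\to1. \tag{4}
$$

*(iii) On every landscape, uniformly in $x\in\Omega$,*
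$$
P_n(x)=e^{-\beta_n[E(x)+o(1)]}. \tag{5}
$$

Clearly (iii) implies (i). We first derive (iii) from (ii). We write $\beta=\beta_n$; terms $o(1)$ are uniform in position, and "const" denotes a positive number independent of $n$.

By (4) we can choose near-minimisers $u_n\to0$ in (3) such that $k_n=K_n(u_n)$ obeys $\ln(1/u_nk_n)\sim\beta u_n$. In particular $\beta u_n\to\infty$, and both $u_n$ and $k_n$ are $e^{-o(\beta)}$. Also $\beta'=b_n(1+\max E)\sim\beta$. All that we shall use about the probability $K$ of accepting a move with energy change $u$ is
$$
K\ge\kappa\ \ (u\le0),\qquad K\ge k_n\ \ (u\le u_n),\qquad K\le u^{-1}e^{-\beta'u}\ \ (u>0). \tag{6}
$$

We begin by extracting a limiting exponent. Put $w=u_n/3L$ and $F_n(x)=-\beta^{-1}\ln P(B(x,w))$. Balls are taken within $\Omega$, so their volumes are at least $\text{const}\,w^d$. Equations (1) and (6) give
$$
P(y)\ge q_0k_n\,P(B(x,w))\quad\text{if }|x-y|\le r-w\text{ and }E(y)\le E(x)+2Lw. \tag{7}
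$$
Integrating over $y\in B(x',w)$, where $|x'-x|\le w$, we find $P(B(x',w))\ge\text{const}\,(u_nk_n)^dP(B(x,w))$. Hence $F_n(x')\le F_n(x)+\text{const}\,w$, and iteration along a segment gives $|F_n(x)-F_n(y)|\le\text{const}\,(|x-y|+w)$.

Any subset of $\Omega$ is covered by $O(w^{-d})=e^{o(\beta)}$ balls of radius $w$ centred in it, so $\inf F_n\to0$. By the Arzelà–Ascoli argument, every subsequence has a further subsequence along which $F_n$ converges uniformly to a Lipschitz function $F$ with $\min F=0$. Along it, (7) and the covering give
$$
P(x)\ge e^{-\beta[F(x)+o(1)]},\qquad \int_S e^{\beta g}P\le e^{\beta[\sup_S(g-F)+o(1)]}, \tag{8}
$$
for any fixed continuous $g$, uniformly in $S$. Our task is to show that $G=F-E$ vanishes.

The first half of the task is to show that climbing costs no more than the height gained:
$$
G(y)\le G(x)\quad\text{for neighbours with }E(y)\ge E(x). \tag{9}
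$$
By continuity it suffices to prove $F(y)\le F(x)+(E(y)-E(x))_+$ for interior points with $|x-y|<r$. If $E(y)\le E(x)$ this follows by integrating (7) over $B(y,w)$. In particular, points of equal energy at distance less than $r$ have equal $F$.

If $E(y)>E(x)$, surround the segment from $x$ to $y$ by a cylinder of small radius $\rho$, lying in $\Omega$ and of diameter at most $r$. (For $d=1$ use the segment itself.) Every line of the cylinder parallel to its axis takes all energies in $I=[E(x)+L\rho,\,E(y)-L\rho]$. Since $E$ is Lipschitz, the part of the cylinder with energy in an interval $I'\subset I$ has volume at least $\text{const}\,|I'|$.

Fix a small $\epsilon>0$. Starting from the bottom of $I$, place as many intervals of length $\epsilon u_n$ as will fit, at spacing $(1-\epsilon)u_n$. Let $S_0,\dots,S_J$ be the corresponding parts of the cylinder. A move from $S_j$ to $S_{j+1}$ gains at most $u_n$, so
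$$
P(S_{j+1})\ge\text{const}\;u_nk_n\,P(S_j)=e^{-\beta u_n(1+o(1))}P(S_j).
$$
Multiplying these inequalities and using (8),
$$
\inf_{S_J}F\le\sup_{S_0}F+\frac{E(y)-E(x)}{1-\epsilon}+o(1).
$$
As $n\to\infty$ and then $\rho\to0$, points of $S_0$ can accumulate only at points of the segment with energy $E(x)$, where $F=F(x)$. The same holds for $S_J$ and $y$. Letting $\epsilon\to0$ proves (9).

The second half is to show that climbing is no cheaper than this. The difficulty is that some narrow ranges of energy, such as plateaux, may occupy a large volume. Let $m$ be the density of states, that is, the image of Lebesgue measure under $E$. Call a level $h$ *thin* if $m((h,h+v])\le\lambda v$ for all $v>0$. The thin levels form a closed set. By the Hardy–Littlewood maximal inequality, the remaining levels have total length at most $\text{const}/\lambda$. Given $\epsilon>0$, choose $\lambda$ to make this length less than $\epsilon$.

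Let $\chi(h)$ be the length of the set of thin levels in $[0,h]$, so that $h-\epsilon\le\chi(h)\le h$, and define
$$
\psi(x)=e^{\theta\chi(E(x))},\qquad\theta=(1-\epsilon)\beta'.
$$
We estimate its drift, $\mathcal L\psi(x)=\int W(x,y)[\psi(y)-\psi(x)]\,dy$. Let $h^+$ be the least thin level not below $E(x)$. A move can increase $\psi$ only if $v=E(y)-h^+>0$. For such a move, $K\le K^{1-\epsilon/2}$ and (6) give
$$
K\,\psi(y)/\psi(x)\le\big(v^{-1}e^{-\beta'v}\big)^{1-\epsilon/2}e^{\theta v}=v^{\epsilon/2-1}e^{-\epsilon\beta'v/2}.
$$
This bound decreases with $v$ and $h^+$ is thin. These moves therefore contribute at most
$$
q_1\lambda\int_0^\infty v^{\epsilon/2-1}e^{-\epsilon\beta'v/2}\,dv=o(1)
$$
to $\mathcal L\psi/\psi$.

Let $Z$ be the set of *local minima*, meaning points with no lower neighbour. A point outside $Z$ has a lower neighbour at distance strictly less than $r$, so $Z$ is closed. Let $\mathcal N$ be any open neighbourhood of $Z$. By compactness there is $\eta>0$ such that each $x\notin\mathcal N$ has a volume at least $\eta$ of neighbours with energy below $E(x)-\eta$. For $\epsilon<\eta/2$ these contribute at most $-q_0\kappa\eta+o(1)$ to $\mathcal L\psi/\psi$. Thus for small $\epsilon$ and large $n$,
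$$
\mathcal L\psi\le\psi\,\mathbf 1_{\mathcal N}. \tag{10}
$$

A *chain* is a finite sequence of successive neighbours. A *valley at level $h$* is a class of points of $\{E<h\}$ connected by chains in that set. For such a valley $C$ put $\phi=(e^{\theta\chi(h)}-\psi)\mathbf 1_C\ge0$. Any move out of $C$ ends at energy at least $h$, so $\mathcal L\phi\ge-\mathcal L\psi$ on $C$. Outside $C$ we have $\mathcal L\phi\ge0$.

Suppose that $E(y)>h$ and that $y$ has a neighbour in $C$. There are then balls $B$ about $y$ and $B'\subset C$, consisting of mutual neighbours, with $\inf_BE>h>\sup_{B'}E$. For small $\epsilon$ the moves into $B'$ give $\mathcal L\phi\ge\text{const}\,e^{\theta\chi(h)}$ on $B$. Since $\int P\,\mathcal L\phi=0$, eq. (10) yields
$$
P(B)\,e^{\theta\chi(h)}\le\text{const}\int_{C\cap\mathcal N}e^{\theta\chi(E)}P. \tag{11}
$$
For later use, note that (11) needs only $\beta'\to\infty$, the first bound in (6), and the last bound in (6) for moves starting in $C$.

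Insert (8) into (11), let $\epsilon\to0$, and then shrink $\mathcal N$ to $Z$. The result is $F(y)-h\ge\inf_{\overline C\cap Z}G$. Now let $y$ have a lower neighbour $x$, and let $C'$ be the valley at level $E(y)$ containing $x$. For $E(x)<h<E(y)$, the valley $C$ containing $x$ has $\overline C\subset C'$. Letting $h\uparrow E(y)$,
$$
G(y)\ge\inf_{C'\cap Z}G. \tag{12}
$$

We now combine (9) and (12) by flooding the landscape from below. This step is a continuum counterpart of the weak reversibility and order balance arguments for finite graphs [15,16].

Neighbouring local minima have equal energy, so $E$ takes only finitely many values on $Z$. From every $x$ a chain of non-increasing energy leads to $Z$. Indeed, take a convergent sequence of endpoints of such chains whose energies approach the infimum; its limit is again an endpoint, and has no lower neighbour. Applying (9) along this chain, and (12) when $x\notin Z$, we find for every valley $C$ that
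$$
\inf_{C\cap Z}G\le G(x)\le\sup_{C\cap Z}G\qquad(x\in C).
$$
So $G$ is constant on a valley as soon as it is constant on the local minima of that valley.

Let $h\ge0$ be the supremum of the levels at which $G$ is constant on each valley, and suppose that $h$ is finite. Chains are finite, so the property holds at $h$ itself. Any neighbours with $E(x)\le E(y)\le h$ then have equal $G$. If $E(y)<h$ they share a valley; if their energies agree we use (9) twice; and if $E(x)<E(y)=h$ we use (9) and (12).

Hence $G$ is constant on each chain-connected class of $\{E\le h\}$. These classes are finitely many compact sets at mutual distances greater than $r$. For small $\eta$, no valley at level $h+\eta$ meets two of them, and no local minimum has energy in $(h,h+\eta)$. The property therefore holds at $h+\eta$, a contradiction. It follows that $G$ is constant on $\Omega$, and the constant is zero because $\min F=\min E=0$.

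Thus (8) holds with $F=E$ along the whole sequence, which gives the lower bound in (5). For the upper bound, treating $u\le1/\beta'$ and $u>1/\beta'$ separately in (6) shows that $K\le e\beta'e^{-\beta'u}$. Consequently
$$
W(x,y)\le e^{-\beta[E(y)-E(x)-o(1)]},\qquad a(x)\ge\text{const}\,k_nw^d=e^{-o(\beta)}. \tag{13}
$$
Substituting in (1), and using (8) with $g=E$, completes the proof of (iii).

It remains to show that (i) fails when (4) fails. In that case there are $\delta<\Delta$ and $\gamma>0$ with $b_n(\delta)\ge(1+\gamma)b$ along a subsequence, where $b=b_n(\Delta)$. Along a further subsequence, near-minimisers for $b$ converge to some $u_*\ge\delta$. Choose $u_*/(1+\gamma)<H<u<u_*$, so that $K_n(u)\ge e^{-bu_*(1+o(1))}$.

Take $\Omega=[0,2+H/\delta]$, $r=1$ and $q=1/2$. Let $E$ interpolate linearly between
$$
E(0)=0,\qquad E(1/2)=E(2)=u,\qquad E(2+H/\delta)=u-H.
$$
This is a steep well, separated by a plateau from a shallower and gentler one. Moves starting at $x>2$ gain at most $\delta$, so (11) applies to the gentle well with $\beta'=b_n(\delta)$ and $y=2$. Taking $h$ close to $u$, and $\mathcal N$ and $\epsilon$ small, gives $P(B)\le e^{-bH'}$ for some $H'>u_*$ and all large $n$.

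On the other hand $B$ can be reached from $[0,1/2]$ by one rise of at most $u$ and two level moves, through $[1/2,1]$ and $[1,3/2]$. So (1) gives $P(B)\ge\text{const}\,K_n(u)P([0,1/2])$. Therefore $P([0,1/2])\to0$ along the subsequence, although this interval contains every state with $E<u-H$. This proves Theorem 1.

As a first example, every acceptance rule with $\ln K_n$ concave on $u\ge0$ obeys (4). Concavity and $K_n(0)\ge\kappa$ give $b_n(\Delta)\ge b_n(\delta)-O(1)$ for $\Delta>\delta$. This covers the Metropolis and Glauber rules. It also covers threshold accepting, in which all rises below a threshold $s\to0$ are accepted and all others rejected; its temperature is $s/\ln(1/s)$. By contrast the power law $K_n(u)=(1+nu_+)^{-p}$ has $b_n(\delta)\sim p\ln n/\delta$, and so fails on some landscape.

We now return to the crude rule, and write $R(t)=-\ln\Pr(\xi\le-t)$.

**Theorem 2.** *The rule (2) has the properties in Theorem 1 if and only if*
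$$
R(t)/\sqrt{t\ln t}\to\infty\qquad(t\to\infty). \tag{14}
$$
*In that case its temperature depends on the error distribution only through the variance:*
$$
T_n=1/\beta_n\sim\frac{\sigma}{\sqrt{n\ln n}}. \tag{15}
$$

For the proof put $\beta=\sqrt{n\ln n}/\sigma$. We bound $b_n$ from above by trying $u_n=\sigma\sqrt{\ln n/n}$, using a standard blocking argument [17]. Fix $z,\epsilon>0$ and divide the samples into $k=\lceil(1+\epsilon)z^{-2}\ln n\rceil$ nearly equal blocks. If every block sum is below $-z\sigma\sqrt{n/k}$, the total is below $-nu_n$. By the Central Limit Theorem this has probability $(\Phi(-z)+o(1))^k$, where $\Phi$ is the normal distribution function. Letting $z\to\infty$ and $\epsilon\to0$ gives $K_n(u_n)\ge n^{-1/2-o(1)}$. Hence $b_n(\delta)\le(1+o(1))\ln n/u_n=(1+o(1))\beta$.

For the opposite bound put $Y=-\xi$, truncate it above at $n$, and use $e^s\le1+s+\frac12s^2e^{s_+}$. Markov's inequality gives, for any $\tau>0$,
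$$
K_n(u)\le ne^{-R(n)}+e^{-n\tau u+n\tau^2V/2},\qquad V=\big\langle Y^2e^{\tau\min(Y_+,n)}\big\rangle. \tag{16}
$$
Assume (14) and take $\tau=\beta/n$. For $Y\ge3$ we have $\tau\min(Y,n)\le\sqrt{Y\ln Y}/\sigma$, so $V\to\sigma^2$ by dominated convergence. Also $ne^{-R(n)}\le e^{-\beta\delta}$ for large $n$. Thus $K_n(u)\le\beta^{1+o(1)}e^{-\beta u}$ uniformly in $0<u\le\delta$. Using $u\le e^{\epsilon\beta u}/\epsilon\beta$,
$$
uK_n(u)\le uK_n(u)^{1-\epsilon}\le\epsilon^{-1}\beta^{-\epsilon+o(1)}e^{-(1-2\epsilon)\beta u}.
$$
So $b_n(\delta)\ge(1-2\epsilon)\beta$ for large $n$, which proves (4) and (15).

Conversely, assume (4). Fix $\Delta$ and let $n=\lfloor t/(\Delta+1)\rfloor$. A rise $\Delta$ is accepted if $\xi_1\le-t$ and the other errors sum to less than $n$. Hence $K_n(\Delta)\ge\frac12e^{-R(t)}$ for large $t$, and (4) gives
$$
R(t)\ge(1-o(1))\,\Delta\,b_n(1). \tag{17}
$$
Chebyshev's inequality gives $u\sqrt{K_n(u)}\le\sigma/\sqrt n$, and so $b_n(1)\ge\frac12\ln n-O(1)$. As $\Delta$ is arbitrary, $R(t)/\ln t\to\infty$.

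Suppose that (14) fails, so that $R(t')\le A\sqrt{t'\ln t'}$ for arbitrarily large integers $t'$. Let $t$ minimise $R(s)/s^{3/4}$ over integers $8\le s\le t'$. Since $s^{-1/4}\sqrt{\ln s}$ decreases to zero on this range, $t\to\infty$ and $R(t)\le A\sqrt{t\ln t}$.

Put $g=R(t)(n/t)^{3/4}$ and $\tau=g/2n$, which tends to zero. Minimality gives $R(s)\ge2\tau s$ for integers $8\le s\le n$. Therefore
$$
V\le e\Big[\sigma^2+\sum_{s\ge8}(s+1)^2e^{-R(s)/2}\Big],
$$
a finite bound independent of $\Delta$. Moreover $g^2/n\le(1+o(1))A^2(\Delta+1)^{-1/2}\ln n$. For large $\Delta$, eq. (16) thus gives $K_n(u)\le2\sqrt n\,e^{-gu/2}$ for $u\le1$. Multiplying the square root of this by the Chebyshev bound, we get $uK_n(u)\le e^{-gu/4}$, that is $b_n(1)\ge g/4$. Then (17) requires $\Delta(\Delta+1)^{-3/4}\le4$, which is false for large $\Delta$. This proves Theorem 2.

The errors need not have the same distribution for every move, provided that we equalise the standard error. Suppose that they have mean zero, variance $\sigma^2(x,y)\ge\sigma_0^2>0$ and $\langle e^{|\xi|/s}\rangle\le2$, for constants $\sigma_0,s$ which need not be known. Let $v$ be the mean of half the squared difference within $n$ pairs of pilot measurements, and apply the crude rule to $1+\lfloor nv\rfloor$ fresh measurements.

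Uniformly over moves, $v/\sigma^2(x,y)\to1$ in probability. Since $v$ averages non-negative terms of bounded second moment, $\Pr[v<(1-\epsilon)\sigma^2(x,y)]\le e^{-\text{const}\,n}$, which is negligible on the scale $\sqrt{n\ln n}$. The moment bound makes the Central Limit Theorem and the estimates following (16) uniform. Conditioning on $v$ therefore gives (6), with $\beta=\sqrt{n\ln n}$ and $u_n=\sqrt{\ln n/n}$. So (5) holds for this procedure too, as does Theorem 3 below, whose proof uses only (6).

We turn to cooling. For $\ell\ge0$ define the depth $D_\ell(x)$ as the infimum, over chains from $x$ to $\{E\le\ell\}$, of the highest energy on the chain minus $E(x)$. Write $D=D_0$ and $D^*=\sup D$, which is Hajek's critical depth [15].

If $D^*>0$, let $E_1$ be the least positive energy of a local minimum. For $E(x)<h<E(x)+D(x)$, the valley at level $h$ containing $x$ holds no global minimum. We call it a *trap*. Each of its points descends within it to $Z$, so $E\ge E_1$ throughout a trap.

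**Theorem 3.** *Take any landscape, and any acceptance rule obeying (4) with $\beta_n/\ln n\to\infty$. Use $K_1,K_2,\dots$ in turn, for times $t_n>0$ such that $\beta_n^{-1}\ln t_n\to c\in(0,\infty)$, from any starting point. If $c>D^*$, then $E(X_t)\to0$ in probability. If $c<D^*$, then with positive probability $E(X_t)\ge E_1$ at all large times.*

For the crude rule under (14) this schedule is $T\sim c/\ln t$, and the number of samples per move is only
$$
n\sim\frac{\sigma^2(\ln t)^2}{2c^2\ln\ln t}.
$$

When the total effort is fixed in advance, a schedule which uses sample sizes $n_j$ for times $t_j$ is charged $\sum n_jt_j$. This bounds its expected number of measurements.

**Theorem 4.** *Take the crude rule under (14), a landscape with $D^*>0$, and $0<\delta\le E_1$. Let $\alpha=\inf\{E(x)/D(x):D(x)>0\}$. For each $\alpha'<\alpha$ and all large $M$ there is a schedule of cost $M$, with a number of stages independent of $M$, which from any start ends with $\Pr(E\ge\delta)\le M^{-\alpha'}$. Conversely, from a uniformly random start, deterministic schedules of cost at most $M$ with boundedly many stages and non-decreasing sample sizes end with $\Pr(E\ge\delta)\ge M^{-\alpha-o(1)}$.*

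This is the exponent found by Catoni [18] for annealing with exact energies on a finite space. The schedule constructed below is of the geometric type used in [18,19].

Both theorems rest on three estimates at fixed $n$. By (5) and (13), the first jump from $x$ lands with density at most $e^{\beta[E(x)+o(1)]}P$. The subsequent path is therefore dominated by this multiple of the stationary process. The stationary process jumps into a set $S$ at rate at most $P(S)$. So, uniformly in $x$, $t$ and $h>E(x)$,
$$
{\Pr}_x\big(E(X_t)\ge h\big)\le e^{-\beta[h-E(x)-o(1)]}, \tag{18}
$$
$$
{\Pr}_x\Big(\max_{s\le t}E(X_s)\ge h\Big)\le(1+t)\,e^{-\beta[h-E(x)-o(1)]}. \tag{19}
$$

The third estimate describes relaxation. Fix $\ell,H\ge0$ and $\epsilon,\eta>0$. Put $U=\inf\{E(x):D_\ell(x)>H\}$, with $U=\infty$ if there is no such $x$. We claim that, uniformly in $x$ and $t\ge e^{\beta(H+\epsilon)}$,
$$
{\Pr}_x\big(E(X_t)\ge\ell+\eta\big)\le e^{o(\beta)}\big[e^{-\beta\eta}+e^{-\beta(U-E(x))}\big]. \tag{20}
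$$
To prove it take $0<\gamma<\eta$, $S=\{E<\ell+\gamma\}$ and $\Lambda=\{E\le U-\gamma\}$. Even without detailed balance, stationarity gives
$$
\mathcal E(f):=-\int Pf\,\mathcal Lf=\tfrac12\iint P(x)W(x,y)[f(x)-f(y)]^2\,dx\,dy.
$$
By (5), the downhill direction alone gives each pair of neighbours a weight at least $e^{-\beta[\max(E(x),E(y))+o(1)]}$ in this form. We can therefore use the path method of Holley and Stroock [20].

Each point of $\Lambda$ has a chain to $\{E\le\ell\}$ which rises less than $H+\epsilon/4$ above it. By inserting points we may make every step shorter than $r$. Surround the points of the chain by balls $B_0,\dots,B_k$, so small that $B_k\subset S$, successive balls consist of mutual neighbours, and all their energies are below $\inf_{B_0}E+H+\epsilon/2$.

If $f$ vanishes on $S$, then $f(x_0)^2\le k\sum_i[f(x_i)-f(x_{i+1})]^2$ for $x_i\in B_i$. Integrate this over the balls, use (5) on $B_0$, and cover $\Lambda$ by finitely many balls $B_0$. For large $n$ we obtain
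$$
\mathcal E(f)\ge\omega\int_\Lambda f^2P,\qquad\omega=e^{-\beta(H+3\epsilon/4)}.
$$

Let $f_s(x)$ be the probability of avoiding $S$ up to time $s$. Then
$$
\frac{d}{ds}\int f_s^2P=-2\mathcal E(f_s)\le-2\omega\Big[\int f_s^2P-P(\Lambda^c)\Big],
$$
so $\int f_s^2P\le e^{-2\omega s}+P(\Lambda^c)$. The time-reversed process has the same form $\mathcal E$, so its avoidance probability $f_s^*$ obeys the same bound. The stationary process avoids $S$ for a time $2s$ with probability $\int f_sf_s^*P$, which by the Cauchy–Schwarz inequality obeys it too.

Allowing time $t/2$ for the first jump, the probability of avoiding $S$ until time $t$, starting from $x$, is thus at most
$$
e^{-a(x)t/2}+e^{\beta[E(x)+o(1)]}\big[e^{-\omega t/2}+e^{-\beta(U-\gamma)}\big].
$$
The terms containing $t$ are doubly exponentially small. Once $S$ is reached, (18) bounds the probability of finishing at or above $\ell+\eta$ by $e^{-\beta[\eta-\gamma-o(1)]}$. Letting $\gamma\to0$ proves (20).

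For Theorem 3 with $c>D^*$, take $\ell=0$ and $H=D^*$, so that $U=\infty$. By (20), stage $n$ ends below energy $\eta$ with probability tending to one, wherever it began. By (18), the probability of lying above $2\eta$ then tends to zero uniformly over the times of the next stage.

If $c<D^*$, choose $x_0$ and $h$ with $E(x_0)+c<h<E(x_0)+D(x_0)$, and let $C$ be the corresponding trap. Put $\ell=E(x_0)$. Choose $\eta$ so that $\ell+\eta+c<h$ and no local minimum has energy in $(\ell,\ell+2\eta)$. Every point below $\ell+2\eta$ then descends to $\{E\le\ell\}$, so $U\ge\ell+2\eta$ for $H=0$.

By (19) and (20), a stage which starts in $C\cap\{E<\ell+\eta\}$ stays in $C$ and ends in that same set, except with probability at most $e^{-\text{const}\,\beta_n}$. These probabilities are summable. The set is occupied with positive probability at the start of any late stage, so the system can stay trapped for ever. This proves Theorem 3.

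For Theorem 4, choose $0<\alpha_1<\alpha$ and $\rho>1$ with $\alpha_1/\rho>\alpha'$. Put $h_j=\delta\rho^{J-j}$ for $j=0,\dots,J$, with $J$ so large that $h_0>\max E$. In stage $j$ choose $n_j$ to give $\beta\sim\alpha_1\ln M/h_j$, and divide the cost equally between the stages. Each stage then lasts for a time $M^{1-o(1)}$, so (20) applies with $\ell=0$ and $H=h_j/\alpha$. The definition of $\alpha$ gives $U\ge h_j$.

We claim that after stage $j$, for each fixed $\eta>0$,
$$
\Pr(E\ge\eta)\le M^{o(1)}\big[M^{-\alpha_1\eta/h_j}+M^{-\alpha_1/\rho}\big]. \tag{21}
$$
For $j=0$ we have $U=\infty$, and the claim is immediate. For later stages we average the last term of (20), capped at one, over the outcome of stage $j-1$. Divide the values of $s=\min(E(x)/h_j,1)$ into finitely many narrow ranges and use the inductive hypothesis. The average is at most
$$
M^{o(1)}\max_{0\le s\le1}\big[M^{-\alpha_1s/\rho}+M^{-\alpha_1/\rho}\big]M^{-\alpha_1(1-s)}=M^{-\alpha_1/\rho+o(1)}.
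$$
This proves (21), and $j=J$, $\eta=\delta$ gives the first assertion.

For the converse let there be at most $J$ stages. Choose $x_0$ and $0<H<D(x_0)$ with $E(x_0)/H$ close to $\alpha$. Take $\eta$ so small that the level $h=E(x_0)+H+(J+2)\eta$ defines a trap $C$ containing $x_0$. Call a stage *hot* if $\beta=\sqrt{n\ln n}/\sigma\le\ln M/H$.

Uniformly over hot stages, $P_n=M^{o(1)}e^{-\beta E}$. A lower bound by a multiple of $P_n$ is preserved during a stage, and loses only a factor $M^{o(1)}$ on passing to the next hot stage. So the hot stages end with density at least $M^{-E(x)/H-o(1)}$. The system is then in $C$, below $E(x_0)+\eta$, with probability at least $M^{-(E(x_0)+\eta)/H-o(1)}$.

Given this, with probability tending to one each remaining stage ends less than $\eta$ above its starting energy, by (18), and never reaches $h$, by (19). The run then ends in $C$, where $E\ge\delta$. Letting $\eta\to0$ and $E(x_0)/H\to\alpha$ proves Theorem 4.

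The main limitation of these results is that they are asymptotic, for a fixed landscape and step radius. We give no rate for the $o(1)$ in (5), and have not decided the borderline $c=D^*$. The temperature (15) governs macroscopic energy differences, and so the crossing of barriers. It is lower, by a factor of order $\sqrt{\ln n}$, than the value $\sqrt{\pi/8}\,\sigma/\sqrt n$ obtained in [2] from small energy changes.

Within this setting the proposal of [1,2] is correct. It needs no knowledge of the shape of the error distribution, and (14) admits tails much heavier than the exponential ones required in [2] for exact detailed balance. On the question raised there of the best cooling schedule, Theorem 4 shows that the growing cost of each move does not prevent the crude rule from approaching the error exponent of annealing with exact energies.

&nbsp;

[1] T. M. A. Fink, Ph.D. thesis, University of Cambridge (1998).

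[2] R. C. Ball, T. M. A. Fink and N. E. Bowler, *Stochastic Annealing*, arXiv:cond-mat/0301179 (2003).

[3] C. Bouttier and I. Gavra, J. Mach. Learn. Res. **20**, 1 (2019); arXiv:1703.00329, Sec. 1.3.

[4] S. B. Gelfand and S. K. Mitter, J. Optim. Theory Appl. **62**, 49 (1989).

[5] W. J. Gutjahr and G. Ch. Pflug, J. Global Optim. **8**, 1 (1996).

[6] D. M. Ceperley and M. Dewing, J. Chem. Phys. **110**, 9812 (1999).

[7] R. C. Ball, J. Branke and S. Meisel, INFORMS J. Comput. **30**, 200 (2018).

[8] I. Sanderski, G. Gentinetta and G. Carleo, arXiv:2609.01204 (2026).

[9] X. Li, arXiv:2611.09699 (2026).

[10] Z. Zhou and J. C. Spall, arXiv:2610.33302 (2026).

[11] G. Dueck and T. Scheuer, J. Comput. Phys. **90**, 161 (1990).

[12] I. Althöfer and K.-U. Koschnick, Appl. Math. Optim. **24**, 183 (1991).

[13] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems* (Springer, New York, 1984).

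[14] A. Trouvé, SIAM J. Control Optim. **34**, 966 (1996).

[15] B. Hajek, Math. Oper. Res. **13**, 311 (1988).

[16] D. P. Connors and P. R. Kumar, SIAM J. Control Optim. **27**, 1440 (1989).

[17] A. de Acosta, Ann. Probab. **11**, 270 (1983).

[18] O. Catoni, Ann. Probab. **20**, 1109 (1992).

[19] C. Cot and O. Catoni, Ann. Appl. Probab. **8**, 375 (1998).

[20] R. Holley and D. Stroock, Commun. Math. Phys. **115**, 553 (1988).
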